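# Inference in Monotone Index Models with Only Binary Regressors: Uniform Validity, and Efficiency at Typical Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-$n$ theory for the semiparametric binary choice model relies on a continuous regressor. We derive the efficiency bound when all regressors are binary and their number $p$ diverges, at most like a small power of $n$. The regressors may be dependent, subject to variance and sub-Gaussian conditions. The link has Hölder smoothness $s>1$ and a derivative bounded below by a Gaussian curve.

Call a covariate cell *rare* if its probability is at most $n^{-1/(2s)}$, and suppose cells of exactly this order have negligible mass. Then, at typical coefficient vectors, the information is given by the classical formula applied to the rare cells alone, with the index rounded. "Typical" excludes a set of vanishing probability under a Gaussian perturbation of a bounded vector.

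If the regressors are not collinear on the rare cells, a weighted sieve batch gradient descent estimator attains the bound in polynomial time. Its confidence intervals are asymptotically valid uniformly over bounded coefficient vectors, typical or not. With equiprobable cells, efficient root-$n$ inference at typical coefficients is possible if $p-(\log_2n)/(2s)\to\infty$. No uniformly valid interval has root-$n$ length there if this difference tends to $-\infty$.

## 1 Introduction

The best known monotone index model is the binary choice model

$$y_i=1\{X_{0,i}+X_i^{\mathrm T}\beta^\star-u_i>0\},$$

where $X_i$ has $p$ components and $u_i$ is independent of the regressors, with unknown distribution. Standard estimators include those of Han (1987), Ichimura (1993) and Klein and Spady (1993). Write $z^\star$ for the index and $G$ for the link. Chamberlain (1986) and Cosslett (1987) found the information for $\beta^\star$:

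$$\mathbb E\left[J(z^\star)\operatorname{Var}(X\mid z^\star)\right],\qquad J=\frac{(G')^2}{G(1-G)}.\tag{1}$$

Khan, Lan, Tamer and Yao (2025) made the model computationally feasible with many regressors. Their sieve batch gradient descent (SBGD) estimator is asymptotically normal when $p$ grows slowly. Khan, Tamer and Yao (2026) extend the approach to selection models.

This theory needs a continuous regressor, or rank conditions for arbitrarily rich sieves that fail on a finite support. If all regressors are discrete, then for almost every $\beta^\star$ the index determines $X$. The matrix (1) is zero and $\beta^\star$ is only set identified. Yet the long lists of regressors in applied work consist largely of dummies. We ask whether dimension can take the place of continuity, and at what cost in precision.

Let the link have smoothness $s>1$ and put $h_*=n^{-1/(2s)}$. Under the assumptions of Section 2, we obtain three results.

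1. At typical $\beta^\star$, cells with probability much larger than $h_*$ carry no information. Cells with probability much smaller than $h_*$ carry the full amount (1), computed with a rounded index (Theorem 1).
2. A weighted SBGD procedure gives confidence intervals that are valid uniformly over all bounded $\beta^\star$, with no identification or contraction assumption (Theorem 2).
3. At typical $\beta^\star$, if the regressors are not collinear on the rare cells, the procedure is asymptotically normal and attains the bound (Theorem 3).

The scale $h_*$ is the shortest distance over which a smooth link can be bent by $n^{-1/2}$. Common cells are few and their indices lie further apart than this, so the link can fit each one separately. Rare cells are so numerous that many share every interval of length $h_*$. The main step is to show that such neighbours have essentially unrelated regressors, in all directions at once.

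The closest econometric work studies discrete regressors in fixed dimension. Manski (1988), Bierens and Hartog (1988) and Horowitz (2009, Chapter 2) describe the loss of point identification. Komarova (2013) derives sharp bounds, including when the support of one regressor becomes dense. Khan, Komarova and Nekipelov (2023, 2026) estimate the identified set. We know of no published efficiency bound for the model with a growing number of binary regressors and no continuous one. Tang, Banerjee and Kosorok (2012) find a related threshold in the fineness of a grid for current status data.

Several tools are borrowed.

- Averaging over projections follows Kaufman (1968), Diaconis and Freedman (1984) and Hall and Li (1993).
- Near-ties among subset sums are counted by moment methods, as in Borgs, Chayes and Pittel (2001).
- Our inverse density weights adapt those of Ruud (1986) and Lewbel (2000), with the density coming from the coefficients.
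- Adding a worst-case bias to an interval follows Donoho (1994) and, for discrete designs, Kolesár and Rothe (2018).
- The starting value comes from Kakade, Kalai, Kanade and Shamir (2011).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb P_n$ for the sample average, and $\zeta_\alpha=\Phi^{-1}(1-\alpha/2)$. Fix $s>1$ and put $q=\lceil s\rceil-1$ and $\nu=\min(s-1,1)$. The norm $\|G\|_s$ is the largest of $\sup|G^{(j)}|$, $0\le j\le q$, and the Hölder constant of order $s-q$ of $G^{(q)}$. We put $v=G(1-G)$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 2 The Information in Binary Regressors

Let $X_e=(X_0,X^{\mathrm T})^{\mathrm T}$, $\bar X_e=X_e-\mathbb EX_e$ and $U=(1,\bar X_e^{\mathrm T})^{\mathrm T}$. Since the link absorbs an intercept, we use the centred index $z(X_e,b)=\bar X_0+\bar X^{\mathrm T}b$ and write $z^\star=z(X_e,\beta^\star)$.

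Fix constants $\kappa$ and $L$. Let $\mathcal G(L)$ be the set of distribution functions with $\|G\|_s\le L$ and $G'(z)\ge L^{-1}e^{-Lz^2}$.

**Assumption 1.** The data are i.i.d., $X_e\in\{0,1\}^{p+1}$ has probability function $f$, and $P(y=1\mid X_e)=G(z^\star)$ with $\|\beta^\star\|\le\kappa$ and $G\in\mathcal G(L)$. Moreover $p\to\infty$ and $p\le n^{c_0}$, where $c_0>0$ is a small constant depending only on $s,\kappa,L$.

**Assumption 2.** For every unit vector $a$, we have $\mathbb E(a^{\mathrm T}\bar X_e)^2\ge1/\kappa$ and $\mathbb E\exp\{(a^{\mathrm T}\bar X_e)^2/\kappa\}\le2$.

*Remark 1.* Assumption 2 holds for independent dummies whose means stay away from zero and one. It also holds for any law whose density relative to such a product is bounded above and away from zero.

The target is $\rho^{\mathrm T}\beta^\star$ for a nonrandom unit vector $\rho$. An interval $\mathcal C_n$ is *honest* if

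$$\liminf_{n\to\infty}\ \inf_{\|\beta^\star\|\le\kappa,\ G\in\mathcal G(L)}P(\rho^{\mathrm T}\beta^\star\in\mathcal C_n)\ge1-\alpha .$$

We evaluate its length at typical coefficients. Fix any small $\sigma>0$ and any centres $\beta^\circ$ with $\|\beta^\circ\|\le\kappa-2\sigma$, and let

$$\Pi=N(\beta^\circ,\sigma^2I_p/p).$$

A draw from $\Pi$ lies at distance about $\sigma$ from $\beta^\circ$. A statement holds for *typical* $\beta^\star$ if there are sets $\mathcal B_n$ with $\Pi(\mathcal B_n)\to1$ such that it holds along every sequence $\beta^\star\in\mathcal B_n$. The estimator does not use $\Pi$.

Let $R=\{f(X_e)\le h_*\}$ be the event that an observation lies in a rare cell. The next two assumptions are used only for results on length.

**Assumption 3.** The true link does not depend on $n$, belongs to $\mathcal G(L/2)$, and satisfies $G'(z)\le C(1+|z|)v(z)$.

**Assumption 4.** (i) For every fixed $M$, $P(M^{-1}\le f(X_e)/h_*\le M)\to0$. (ii) $\mathbb E[1_RUU^{\mathrm T}]\succeq c_1I$ for some $c_1>0$.

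*Remark 2.* Logit, probit and Cauchy links satisfy Assumption 3 when $L$ is large. Assumption 4(i) says that cells of the critical size have little mass. Assumption 4(ii) excludes collinearity among the rare cells. It follows from Assumption 2 if $P(R)\to1$.

Cut the line at the multiples of $p^{-3}$. Let $\mathfrak X(z)$ be the mean of $\bar X$ given that $R$ occurs and $z^\star$ lies in the same interval as $z$. Set it to zero if this event is null. Define

$$D=1_R\{\bar X-\mathfrak X(z^\star)\},\qquad \mathcal I_n=\mathbb E[J(z^\star)DD^{\mathrm T}],\qquad V_n=\rho^{\mathrm T}\mathcal I_n^{-1}\rho .$$

Thus $\mathcal I_n$ is (1) restricted to the rare cells, with the index rounded.

**Lemma 1.** *Under Assumptions 1, 2 and 4(ii), there are $M,c>0$ such that $\mathbb E[1\{|z^\star|\le M\}DD^{\mathrm T}]\succeq cI$ for typical $\beta^\star$. If Assumption 3 also holds, the eigenvalues of $\mathcal I_n$ stay away from zero and infinity for typical $\beta^\star$.*

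*Proof.* See Appendix A.

The following theorem shows that $\mathcal I_n$ limits what any procedure can do, even one that knows $f$.

**Theorem 1.** *Suppose Assumptions 1–3 and 4(i) hold. For typical $\beta^\star$ and every bounded sequence $u\in\mathbb R^p$, there are links $G_t$, each in $\mathcal G(L)$ for large $n$, with the following property. For every fixed $t$, under $(\beta^\star,G)$,*

$$\log\frac{dP^n_{\beta^\star+tu/\sqrt n,\,G_t}}{dP^n_{\beta^\star,G}}=tS_n-\frac{t^2}{2}u^{\mathrm T}\mathcal I_nu+o_p(1),\tag{2}$$

*where $S_n$ is asymptotically $N(0,u^{\mathrm T}\mathcal I_nu)$. Consequently, at such $(\beta^\star,G)$:*

*(i) If Assumption 4(ii) holds and an honest interval has half-length $(c_n+o_p(1))/\sqrt n$ with $c_n$ nonrandom, then $c_n\ge\zeta_\alpha\sqrt{V_n}-o(1)$.*

*(ii) If $P(R)\to0$, then for every $M$, every honest interval has length at least $M/\sqrt n$ with probability at least $1-2\alpha-o(1)$.*

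*Proof.* See Appendix B.

## 3 Weighted SBGD Estimation

### 3.1 The Estimator

Choose a mesh $h\in[h_*/\log n,\ h_*]$. Let $\eta=n^{-\gamma}$, where $\gamma>0$ depends only on $s$ and $\kappa$ and is specified in Appendix A.

Given a trial value $b$, compute the indices $X_{0,i}+X_i^{\mathrm T}b$. Cut the line into *bins* of length $h$, with a fresh uniformly random offset. Within each bin, regress $X_i$ on a polynomial of degree $q$ in the index, and call the residual $\widetilde X_i$. We say that $b$ is *regular* if the following hold.

- **(R1)** $\mathbb P_n\widetilde X\widetilde X^{\mathrm T}\succeq p^{-1}I$.
- **(R2)** Every interval of length $t\ge\eta^{104}$ contains at most a fraction $p\sqrt t$ of the indices.

Both conditions can be checked from the regressors.

Next, merge consecutive bins into *groups* of length between $\eta$ and $2\eta$. In each group, let $\widehat v=\bar y(1-\bar y)$, where $\bar y$ is the group mean. Let $\widehat g$ be the least squares slope of $y$ on the index, truncated to $[0,p]$. Set $\widehat g=0$ if the standard deviation of the index in the group is below $\eta^4$. Put $\widehat w=\widehat g/\max(\widehat v,1/p)$ and define

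$$\widehat\Psi=\mathbb P_n[\widehat w\widehat g\widetilde X\widetilde X^{\mathrm T}],\qquad \mathcal T(b)=b+\widehat\Psi^{-1}\mathbb P_n[\widehat w\widetilde Xy].\tag{3}$$

If $\widehat G$ is the binwise polynomial fit of $y$, the last average equals $\mathbb P_n[\widehat w(y-\widehat G)X]$. So (3) is an SBGD update with weights and a matrix learning rate.

Let $T=\lceil1/(\gamma\nu)\rceil$ and

$$\delta_0=\eta^{25},\qquad \delta_k=\max\{\eta^{5+(k-1)\nu/2},\ \eta^{-\nu/2}n^{-1/2}\}\quad(k\ge1).$$

With independent $\xi_k\sim N(0,I_p)$, proceed as follows.

1. Run $n$ iterations of the L-Isotron of Kakade et al. (2011) on half the sample, with regressors $X_e/\sqrt{p+1}$. Select the iterate with the least squared error on the other half, and write it as $F(\omega^{\mathrm T}X_e)$ with $F$ nondecreasing.
2. Put $\widetilde\beta=(\omega_1,\dots,\omega_p)^{\mathrm T}/\omega_0$ and $\beta_1=b_0=\widetilde\beta+\delta_0\xi_0$.
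3. For $k=1,\dots,T$, put $b_k=\beta_k+\delta_k\xi_k$ and $\beta_{k+1}=\mathcal T(b_k)$.

The run *succeeds* if $\omega_0\ne0$, all of $b_0,\dots,b_T$ are regular, and the required inverses exist. In that case let $\widehat\beta=\beta_{T+1}$ and, using the last update, put

$$\widehat V=\rho^{\mathrm T}\widehat\Psi^{-1}\rho,\qquad \widehat B=Lh^s\,\mathbb P_n|\widehat w\,\rho^{\mathrm T}\widehat\Psi^{-1}\widetilde X|,\qquad \widehat{\mathcal C}_n=\rho^{\mathrm T}\widehat\beta\pm\left(\zeta_\alpha\sqrt{\widehat V/n}+\widehat B\right).$$

Otherwise report $\widehat{\mathcal C}_n=\mathbb R$.

*Remark 3.* The procedure uses sorting, linear regressions and Lipschitz isotonic regressions, so it takes polynomially many arithmetic operations. The perturbations $\delta_k\xi_k$ are a randomized form of Le Cam's discretization device. They allow each evaluation point to be treated as independent of the data. The powers of $\eta$ are chosen to keep the proofs short and are not practical recommendations.

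### 3.2 Asymptotic Properties

**Theorem 2.** *Under Assumptions 1 and 2, $\widehat{\mathcal C}_n$ is honest for every sequence of meshes in $[h_*/\log n,\ h_*]$.*

*Proof.* See Appendix B.

For efficiency, the mesh must also satisfy

$$h/h_*\to0,\qquad \mathbb E[1_Rf(X_e)^2]=o(h^2).\tag{4}$$

Assumption 4(i) gives $\mathbb E[1_Rf(X_e)^2]=o(h_*^2)$. So (4) holds whenever $h/h_*\to0$ slowly enough.

Let $X_i^R$ be the residual of $X_i$ when the binwise regressions use only the rare observations, with $X_i^R=0$ for the others. The next lemma says that these very fine regressions predict $X$ no better than the rounded index does.

**Lemma 2.** *Suppose Assumptions 1, 2 and 4 and condition (4) hold. Let $\beta^\star\sim\Pi$ and $b=\beta^\star+\delta\xi$, where $0\le\delta\le\eta^5$ and $\xi\sim N(0,I_p)$ is independent of $\beta^\star$ and the data. Then*

$$\sup_{\|u\|=1}\mathbb P_n\{u^{\mathrm T}(X^R-D)\}^2=o_p(1),$$

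*and $b$ is regular with probability tending to one.*

*Proof.* See Appendix A.

**Theorem 3.** *Suppose Assumptions 1–4 and condition (4) hold. For typical $\beta^\star$, the run succeeds with probability tending to one, and*

$$\sqrt{n/V_n}\;\rho^{\mathrm T}(\widehat\beta-\beta^\star)\to_dN(0,1),\qquad \widehat V=V_n+o_p(1),\qquad\sqrt n\,\widehat B=o_p(1).$$

*In particular, $\widehat{\mathcal C}_n$ attains the bound of Theorem 1(i).*

*Proof.* See Appendix B.

*Remark 4.* Theorem 3 cannot hold at every $\beta^\star$. Let $\lambda=1/\lceil\sqrt p\rceil$, $\beta_1^\star=\lambda/2$ and $\beta_j^\star=\lambda$ for $j\ge2$. The indices with $X_1=0$ and with $X_1=1$ lie on two interlaced lattices of spacing $\lambda$. A smooth periodic deformation of the link absorbs exactly any change in $\beta_1^\star$ of size at most $c\lambda^s$. Theorem 2 still applies at such points.

## 4 How Many Dummies Are Needed?

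Suppose Assumptions 1–3 hold and $\beta^\star$ is typical. The theorems give a threshold.

- If $f(X_e)/h_*\to0$ in probability, then Assumption 4 holds and honest, efficient root-$n$ inference is possible.
- If $f(X_e)/h_*\to\infty$ in probability and $\alpha<1/2$, then no honest interval has length $O_p(n^{-1/2})$.

**Equiprobable cells.** Here $f=2^{-p-1}$. The two cases are $p-(\log_2n)/(2s)\to+\infty$ and $p-(\log_2n)/(2s)\to-\infty$. So the threshold is located to within a bounded number of regressors.

**Entropy.** Let $H=-\mathbb E\log f(X_e)$ and suppose $-\log f(X_e)/H\to1$ in probability, as holds for independent regressors. The first case obtains if $\liminf2sH/\log n>1$. The second obtains if $\limsup2sH/\log n<1$.

**The transition.** Let the regressors be i.i.d. Bernoulli$(\pi)$ with fixed $\pi\ne1/2$. Suppose that

$$\frac{H-(\log n)/(2s)}{\operatorname{sd}\{\log f(X_e)\}}\to t\in\mathbb R .$$

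The central limit theorem gives Assumption 4(i) and $P(R)\to\Phi(t)$.

Assumption 4(ii) also holds. The event $R$ depends only on the number of ones. Given that number, unit contrasts among the regressors have mean zero and variance close to $\pi(1-\pi)$. Given $R$, the standardized number itself has a nondegenerate truncated normal limit.

So root-$n$ inference is possible throughout this window, and the efficient estimator draws its information from a fraction $\Phi(t)$ of the sample.

## 5 Conclusions

Under our assumptions and at typical coefficients, a logarithmic number of dummies can replace the continuous regressor in the binary choice model. The cost of discreteness is the loss of the observations in common cells. A weighted SBGD procedure extracts all the remaining information, and its coverage does not depend on the coefficients being typical.

We have not found the bound when a nonvanishing share of the mass lies in cells of the exact order $n^{-1/(2s)}$. Nor have we treated $s\le1$ or studied finite-sample performance.

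## Appendix A: Lemmas and Proofs

Write $A\preccurlyeq B$ if $A=O_p((p\log n)^CB)$, with $C$ depending only on $s,\kappa,L$. We use finitely many bounds of this kind. The constant $c_0$ is chosen last, so that each power of $n$ gained in them dominates the accompanying powers of $p$.

When $\beta^\star\sim\Pi$, we ignore the event $\|\beta^\star\|>\kappa-\sigma/2$, whose probability vanishes. By Markov's inequality, convergence in probability under the joint law implies the same convergence for typical $\beta^\star$.

Choose $\gamma$ so that

$$\eta^{104}\ge\max\{n^{-1/17},\ h_*,\ h_*^{1/\kappa^3}\}.$$

Under Assumption 4(ii), $c_1\le P(R)\le2^{p+1}h_*$. Hence $p\ge(\log n)/(2s)$ for large $n$, and $e^{-p/\kappa^3}\le\eta^{104}$.

**Lemma A.1.** *Suppose Assumptions 1 and 2 hold. Let $X_e'$ be an independent copy of $X_e$, and let $\theta$ be the cosine of the angle between $\bar X$ and $\bar X'$.*

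*(i) We have $p/\kappa^2\le\|\bar X\|^2\le p$ and $P(|\theta|>t)\le2e^{-pt^2/\kappa^3}$. Any $k$ given coordinates of $X$ take prescribed values with probability at most $2e^{-k/\kappa^3}$.*

*(ii) If $b$ is an independent normal vector with covariance $\sigma^2I_p/p$ and $0<t<1$, then*

$$P\{|z(X_e,b)-z(X_e',b)|\le t,\ X_e\ne X_e'\}\le Ct.$$

*(iii) With probability tending to one, $\sup_{\|a\|=1}\mathbb P_n(a^{\mathrm T}U)^4\le C$.*

*Proof.* (i) The variance bound keeps each mean at distance at least $1/\kappa$ from zero and one. This gives the bounds on $\|\bar X\|$. Given $X'$, we have $|\theta|\le\kappa|a^{\mathrm T}\bar X|/\sqrt p$ for a unit vector $a$. Prescribing $k$ coordinates forces $a^{\mathrm T}\bar X\ge\sqrt k/\kappa$ for another unit vector. Both tail bounds follow from Assumption 2.

(ii) If only $X_0$ differs, the gap is one. Otherwise it is normal with variance $\sigma^2\|X-X'\|^2/p$. This variance is always at least $\sigma^2/p$, and is at least $c$ when $|\theta|\le1/4$. So the probability is at most $Ct(1+\sqrt p\,e^{-cp})$.

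(iii) The squared Frobenius distance between the sample and population fourth moment tensors has mean at most $(p+2)^4/n$. ∎

**Proof of Lemma 1.** Let $\beta^\star\sim\Pi$. For a fixed cell $x$, the index $z^\star(x)$ is normal with mean $z^\circ(x)=z(x,\beta^\circ)$ and standard deviation in $[\sigma/\kappa,\sigma]$. Call its density $\phi_x$. The indices of two cells have correlation $\theta$. For a large integer $M$, put

$$W(x)=\frac{1\{x\text{ rare},\ |z^\circ(x)|\le M,\ |z^\star(x)|\le M\}}{\phi_x(z^\star(x))}.$$

Where it is nonzero, $W$ lies between $c$ and a constant $C_M$.

Let $\mathcal S\subset L^2[-M,M]$ be spanned by $z$ and the step functions on the grid $p^{-3}\mathbb Z$. For $j=1,2$, let $\mathcal S_j$ be the part of $\mathcal S$ orthogonal to polynomials of degree below $j$. Denote its projection by $Q_j$ and an orthonormal basis by $(e_l)$.

Let $H_k^x$ be the orthonormal Hermite polynomials for $\phi_x$. If $|z^\circ(x)|\le M$, their norms in $L^2[-M,M]$ are at most $C_M$. The $k$-th Hermite coefficient of $e_l/\phi_x$ is $\int e_lH_k^x$, which vanishes for $k<j$. For rare $x,x'$ with $|z^\circ|\le M$, Mehler's expansion therefore gives

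$$\sum_l\mathbb E_\Pi\big[W(x)e_l(z^\star(x))\,W(x')e_l(z^\star(x'))\big]=\sum_{k\ge j}\theta^k\langle Q_jH_k^x,Q_jH_k^{x'}\rangle .$$

In absolute value this is at most $C_M|\theta|^j$ when $|\theta|\le1/2$. It is always at most $C_Mp^3$, by Cauchy–Schwarz on the left side.

Now $\mathbb E(U^{\mathrm T}U')^2\le Cp$ and $\mathbb E\theta^4\le Cp^{-2}$. Averaging over $x$ and $x'$ yields

$$\mathbb E_\Pi\sum_{e_l\in\mathcal S_1}(\mathbb E[We_l(z^\star)])^2=O(p^{-1/2}),\qquad \mathbb E_\Pi\sum_{e_l\in\mathcal S_2}\|\mathbb E[WUe_l(z^\star)]\|^2=O(p^{-1/2}).\tag{5}$$

Let $d$ be the step function whose integral over each grid interval is the $W$-weighted probability of that interval. Put $\lambda=\mathbb EW/(2M)$, which stays away from zero when $M$ is large and fixed. By the first bound in (5), $\|d-\lambda\|_2=o_p(1)$.

Call an interval good if $d\ge\lambda/2$ on it. The other intervals have total length and weighted probability $o_p(1)$. Hence the event $A=\{W>0,\ z^\star\text{ lies in a good interval}\}$ satisfies $P(R\setminus A)\le C/M^2+o_p(1)$.

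Take a unit vector $u$. Write the residual from the $W$-weighted regression of $u^{\mathrm T}\bar X$ on $(1,z^\star)$ as $a^{\mathrm T}U$. If the fitted coefficients are $(t_0,t_1)$, then $a=(-t_0,-t_1,u-t_1\beta^\star)$. So $\|a\|\ge c$ and $|t_1|\le\|a\|$. On $A$ we can write

$$u^{\mathrm T}D=a^{\mathrm T}U-m(z^\star)+O(\|a\|p^{-3}),$$

with $m$ a step function supported on the good intervals.

The residual is $W$-orthogonal to affine functions of $z^\star$. So the second bound in (5) gives $|\mathbb E[Wa^{\mathrm T}Um]|\le o_p(1)\|a\|\|m\|_2$. Also $\mathbb E[Wm^2]\ge\lambda\|m\|_2^2/2$. Expanding the square,

$$\mathbb E[W1_A(a^{\mathrm T}U-m)^2]\ge\mathbb E[W1_A(a^{\mathrm T}U)^2]-o_p(1)\|a\|^2\ge c\{c_1-C/M-o_p(1)\}\|a\|^2 .$$

The last step uses Assumption 4(ii) and bounded fourth moments. All terms are uniform in $u$.

Fix $M$ large and divide by $C_M$ to obtain the first claim. The second follows because $J\ge c$ on $[-M,M]$, $J\le C(1+|z|)$, and $u^{\mathrm T}D$ has bounded fourth moments. ∎

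**Proof of Lemma 2.** Write $z_i=z(X_{e,i},b)$. In these centred coordinates, the offset of the bins is uniform and independent of everything else. Given the offset and $\xi$, the vector $b$ is normal with covariance $\sigma^2I_p/p$ and is independent of the regressors.

*Step 1: blocks.* Label each bin by the interval of $p^{-3}\mathbb Z$ containing its left endpoint. Call the union of the bins with one label a *block*. For rare $i$, let $\widehat D_i$ be $\bar X_i$ minus its mean over the rare observations in its block. Put $\widehat D_i=0$ otherwise.

The label of $z_i$ differs from the interval of $z_i^\star$ only if $z_i^\star$ is within $h+\sqrt p\,\delta\|\xi\|$ of the grid. This affects a fraction $\preccurlyeq h+\eta^5$ of the sample. The sums of $D_i$ over the $O(p^4)$ true intervals have mean zero, so their norms add up to $\preccurlyeq\sqrt n$. Since $\|D_i\|,\|\widehat D_i\|\le2\sqrt p$,

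$$\mathbb P_n\|\widehat D-D\|^2\preccurlyeq h+\eta^5+n^{-1/2}.$$

Now $X^R$ equals $\widehat D$ minus its binwise polynomial fit on the rare observations. It remains to show that this fit is small in every direction.

*Step 2: a moment bound.* For $a\in\mathbb R^{p+2}$, let $d_a$ be the binwise polynomial of degree $2q$ such that

$$\int d_a\,m=\mathbb P_n[1_R\,a^{\mathrm T}U\,m(z)]$$

for every binwise polynomial $m$ of that degree. Let $\bar d_a$ be its blockwise average. We claim that

$$\sup_{\|a\|=1}\|d_a-\bar d_a\|_2=o_p(1).\tag{6}$$

Let $\Lambda(z,z')$ be the kernel of the projection in $L^2(\mathbb R)$ onto these polynomials, minus the kernel of blockwise averaging. Then $\int\Lambda(z,z')\,dz'=0$ and $|\Lambda(z,z')|\le K(z-z')$, where

$$K(t)=Ch^{-1}1\{|t|\le h\}+Cp^31\{|t|\le2p^{-3}\}.$$

Note that $\int K\le C$ and $K\le C/h$. We have $\|d_a-\bar d_a\|_2^2=a^{\mathrm T}\mathsf Ma$, with

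$$\mathsf M=n^{-2}\sum_{i,j\text{ rare}}\Lambda(z_i,z_j)U_iU_j^{\mathrm T}.$$

Split $\mathsf M=\mathsf M_0+\mathsf M_1$, where $\mathsf M_0$ contains the terms with $X_{e,i}=X_{e,j}$.

Let $\widehat f$ be the empirical cell frequency. By Cauchy–Schwarz and Lemma A.1(iii),

$$\|\mathsf M_0\|\le Ch^{-1}(\mathbb P_n[1_R\widehat f^{\,2}])^{1/2}.$$

The average inside has mean at most $3(\mathbb E[1_Rf^2]+n^{-2})$. So $\|\mathsf M_0\|=o_p(1)$ by (4).

For $\mathsf M_1$, expand the squared Frobenius norm as an average over quadruples $(i,j,k,l)$. The inner products of the $U$'s contribute at most $(p+2)^2$. We bound $\mathbb E_b[\Lambda(z_i,z_j)\Lambda(z_k,z_l)]$ given the regressors.

Put $\mathsf v=X_i-X_j$ and $\mathsf v'=X_k-X_l$. We may assume both are nonzero, since otherwise one index gap equals one and the term vanishes. The expectation is then always at most $C\sqrt p/h$ in absolute value. So quadruples with a repeated subscript contribute $O(p^{5/2}/(nh))$. For the others there are three cases.

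(a) All six cosines are at most $1/4$ in absolute value. The four indices then have a Gaussian density whose covariance has eigenvalues bounded away from zero and infinity. Because $\Lambda(z_i,\cdot)$ integrates to zero, we may subtract the density evaluated at $z_j=z_i$. On the support of $\Lambda$, the difference is at most $Cp^{-3}$ times a Gaussian density in $(z_i,z_k)$. So the expectation is $O(p^{-3})$.

(b) Case (a) fails and $\mathsf v'\ne\pm\mathsf v$. This has probability $O(e^{-cp})$. The two integer vectors have Gram determinant at least one, so the two gaps have joint density at most $Cp$. The expectation is $O(p)$.

(c) Case (a) fails and $\mathsf v'=\pm\mathsf v$. Then $X_k$ agrees with $X_i$ or with $X_j$ on the support of $\mathsf v$. That support has at least $cp$ elements except with probability $O(e^{-cp})$. By Lemma A.1(i), such agreement has probability $O(e^{-cp})$. Given the other three regressor vectors, $X_{e,l}$ must be one of at most four rare cells. So this case has probability $O(h_*e^{-cp})$.

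Altogether,

$$\mathbb E\|\mathsf M_1\|_F^2\le Cp^2\left\{p^{-3}+pe^{-cp}+\sqrt p\,\frac{h_*}{h}e^{-cp}+\frac{\sqrt p}{nh}\right\}\to0,$$

since $h_*/h\le\log n\le2sp$. This proves (6).

*Step 3: the fit is small.* Write $d_0$ and $d_u$ for $d_a$ when $a^{\mathrm T}U$ is $1$ and $u^{\mathrm T}\bar X$ respectively, with $\|u\|=1$. By Lemma A.1(ii),

$$\mathbb E\|d_0\|_2^2\le Ch^{-1}(h+\mathbb E[1_Rf]+n^{-1})=O(1).$$

The block mean of $u^{\mathrm T}\bar X$ is $\mu_u=\bar d_u/\bar d_0$, taken to be zero on empty blocks. Fix $\epsilon>0$, and call a bin good if on it

$$\bar d_0\ge\epsilon,\qquad|\mu_u|\le1/\epsilon,\qquad\sup|d_0-\bar d_0|\le\epsilon/2 .$$

The fraction of the sample that is rare and violates the first condition is $O(\epsilon^{2/3})$, as seen by splitting at $|z|=\epsilon^{-1/3}$. For the second condition the fraction is $O(\epsilon^2)$.

A bin violating the third condition contributes at least $c\epsilon^2h$ to $\|d_0-\bar d_0\|_2^2$. Such bins therefore have total length $o_p(1)$. Their mass is $o_p(1)$ because $\|d_0\|_2=O_p(1)$.

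The sample fourth moment of $u^{\mathrm T}\widehat D$ is bounded. So its fit on the bad bins has mean square at most $C\epsilon^{1/3}+o_p(1)$.

For a binwise polynomial $m$ of degree $q$ supported on good bins, $\mathbb P_n[1_Rm^2]\ge\epsilon\|m\|_2^2/2$. By (6),

$$|\mathbb P_n[u^{\mathrm T}\widehat D\,m]|=\left|\int\{(d_u-\bar d_u)-\mu_u(d_0-\bar d_0)\}m\right|\le o_p(1)\|m\|_2 .$$

So the fit on the good bins has mean square $o_p(1)$, uniformly in $u$. Letting $\epsilon\to0$ proves the first claim.

*Step 4: regularity.* Dropping observations can only reduce a residual sum of squares. Hence

$$\mathbb P_n\widetilde X\widetilde X^{\mathrm T}\succeq\mathbb P_nX^R(X^R)^{\mathrm T}=\mathbb E[DD^{\mathrm T}]+o_p(1),$$

and (R1) follows from Lemma 1.

Let $t_0=\eta^{104}$. By Lemma A.1, the fraction of pairs with $|z_i-z_j|\le t_0$ is $O_p(t_0)$. Split an interval of length $t\ge t_0$ into $\lceil t/t_0\rceil$ equal pieces. By Cauchy–Schwarz its mass is $O_p(\sqrt t)$, uniformly over intervals. This gives (R2). ∎

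**Lemma A.2.** *Suppose Assumptions 1, 2 and 4(i) hold. For typical $\beta^\star$ and any bounded $u$, there are $r$ with $r/h_*\to\infty$ and a function $\psi$ with $|\psi|\le\log n$ and $\|\psi\|_s=o(\sqrt n)$ such that*

$$\mathbb E\sup_{|t|\le r}\left|u^{\mathrm T}\bar X-\psi(z^\star+t)-u^{\mathrm T}D\right|^4\to0 .$$

*Proof.* Choose $a_n\to\infty$ with $a_n\le\log n$ and $P(h_*<f(X_e)\le a_n^2h_*)\to0$. Put $r=a_nh_*$, and call a cell *heavy* if $f>a_n^2h_*$. Let $\mathcal E$ contain the cells that

- are neither rare nor heavy, or
- have an index within $4r$ of the index of a different heavy cell, or
- have an index within $2r$ of $p^{-3}\mathbb Z$.

For heavy $x'$ we have $1\le f(x')/(a_n^2h_*)$. Lemma A.1(ii) therefore gives

$$\mathbb E_\Pi P(\mathcal E)\le o(1)+\frac{Cr}{a_n^2h_*}+Crp^3\to0 .$$

So $P(\mathcal E)\to0$ for typical $\beta^\star$.

Define a step function equal to $u^{\mathrm T}\bar x$ within distance $2r$ of $z^\star(x)$ for each heavy $x\notin\mathcal E$, and equal to $u^{\mathrm T}\mathfrak X$ elsewhere. Truncate it to $[-M_n,M_n]$. Let $\psi$ be its convolution with a fixed smooth probability density rescaled to $[-r,r]$. Then

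$$\|\psi\|_s\le CM_nr^{-s}=CM_na_n^{-s}\sqrt n .$$

Off $\mathcal E$ and for $|t|\le r$, the value $\psi(z^\star+t)$ is the truncation of $u^{\mathrm T}(\bar X-D)$. This variable has bounded moments of every order. The expectation in the lemma is thus at most

$$CM_n^{-4}+CP(\mathcal E)^{1/2}+CM_n^4P(\mathcal E).$$

Let $M_n\to\infty$ slowly enough. ∎

**Lemma A.3.** *Let $b$ be regular, $\eta^{104}\le t\le1$, and $a=(a_0,a_-^{\mathrm T})^{\mathrm T}$ a unit vector. Suppose that a set $\mathcal J$ contains all but a fraction $o(p^{-2})$ of the observations, and that for $i,j\in\mathcal J$,*

$$z(X_{e,i},b)-z(X_{e,j},b)>t\quad\Longrightarrow\quad a^{\mathrm T}X_{e,i}\ge a^{\mathrm T}X_{e,j}-t .$$

*Then $\|a_--a_0b\|\le Cp^{3/2}t^{1/4}$.*

*Proof.* Merge the bins into consecutive segments of length between $t$ and $2t$. Let $[l_k,r_k]$ be the range of $a^{\mathrm T}X_e$ over the members of $\mathcal J$ in segment $k$, if there are any. For $k'\ge k+2$ we have $l_{k'}\ge r_k-t$. Treating even and odd $k$ separately,

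$$\sum_k(r_k-l_k-t)_+\le2\sqrt{p+1}.$$

Put $u=a_--a_0b$. Over the members of $\mathcal J$ in segment $k$, $u^{\mathrm T}X$ varies by at most $(r_k-l_k-t)_++3t$. Over the whole cube it varies by at most $\sqrt p\,\|u\|$. By (R2), each segment has mass at most $p\sqrt{2t}$.

Approximate $u^{\mathrm T}X$ by a constant on each segment. Then (R1) gives

$$p^{-1}\|u\|^2\le o(p^{-1})\|u\|^2+18t^2+8(p+1)p\sqrt{2t}.\qquad∎$$

**Lemma A.4.** *Suppose Assumptions 1 and 2 hold.*

*(i) On the event that $\omega_0\ne0$ and $b_0$ is regular, $\|b_0-\beta^\star\|\preccurlyeq\eta^6$.*

*(ii) On the event that $\beta^\star$ is regular, outside a set of vanishing probability, $\omega_0\ne0$ and $\|\widetilde\beta-\beta^\star\|\preccurlyeq\eta^{26}$.*

*Proof.* We use Theorem 2(2) of Kakade et al. (2011). It concerns $m$ i.i.d. observations with $\|x\|\le1$, $y\in[0,1]$ and $\mathbb E[y\mid x]=F_0(a^{\mathrm T}x)$, where $F_0$ is nondecreasing and 1-Lipschitz and $\|a\|\le A$. It states that, with probability at least $1-\delta$, one of the first $O((Am)^{1/4})$ L-Isotron iterates has mean squared error $O((A^2\log(m/\delta)/m)^{1/4})$.

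Here $A=O(\sqrt p)$. By Hoeffding's inequality, hold-out selection adds $O_p(\sqrt{\log n/n})$ to the mean squared error. So the selected fit has population $L^1$ error $\preccurlyeq n^{-1/8}$.

The absolute error is an integral, over levels in $[0,1]$, of indicators of symmetric differences of two halfspaces. These sets have VC dimension $O(p)$. Hence also

$$\mathbb P_n|F(\omega^{\mathrm T}X_e)-G(z^\star)|\preccurlyeq n^{-1/8}.$$

Let $\mathcal J$ contain the observations whose error is at most $n^{-1/16}$ and for which $|z_i^\star|\le C\sqrt{\log p}$. For large $C$, it omits a fraction $O_p(p^{-3})$. On this range $G'\ge p^{-C'}$. So for $i,j\in\mathcal J$,

$$\omega^{\mathrm T}X_{e,i}\ge\omega^{\mathrm T}X_{e,j}\quad\Longrightarrow\quad z_i^\star\ge z_j^\star-n^{-1/17}.\tag{7}$$

(i) Take $t=\eta^{24}$. With probability tending to one, $\sqrt p\,\|b_0-\widetilde\beta\|\le t$. So an index gap above $t$ at $b_0$ is a positive gap at $\widetilde\beta$. By (7), Lemma A.3 applies with $b=b_0$ and $a$ a positive multiple of $\operatorname{sign}(\omega_0)(1,\beta^\star)$. This gives the claim.

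(ii) If $\omega=0$, then (7) contradicts (R2). Otherwise, the contrapositive of (7) lets us apply Lemma A.3 with $b=\beta^\star$, $a=\omega/\|\omega\|$ and $t=\eta^{104}$. Thus $\|a_--a_0\beta^\star\|\preccurlyeq\eta^{26}$. Since $\|a\|=1$, this forces $|a_0|\ge c$, and we divide by $a_0$. ∎

For the last lemma, let $\breve z_i$ be the midpoint of the bin of observation $i$, in centred coordinates. Put $\varepsilon_i=y_i-G(z_i^\star)$ and

$$g_i=G'(\breve z_i),\qquad v_i=v(\breve z_i),\qquad w_i=\frac{g_i}{\max(v_i,1/p)},$$

$$\Psi=\mathbb P_n[wg\widetilde X\widetilde X^{\mathrm T}],\qquad\Omega=\mathbb P_n[w^2v\widetilde X\widetilde X^{\mathrm T}]\preceq\Psi .$$

**Lemma A.5.** *Suppose Assumptions 1 and 2 hold. Let $b=\beta^\star+\delta\xi$, where $\delta\le\eta^5$ and $\xi\sim N(0,I_p)$ is independent of the data. On the event that $b$ is regular, $\|\Omega^{-1}\|\preccurlyeq1$, $\|\widehat\Psi-\Psi\|\preccurlyeq\eta^\nu$, and*

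$$\mathcal T(b)-\beta^\star=N_n+\widehat\Psi^{-1}\mathbb P_n[\widehat w\widetilde Xe]+\mathfrak R_n,$$

*where $|e_i|\le Lh^s$, $\|N_n\|\preccurlyeq n^{-1/2}$ and $\|\mathfrak R_n\|\preccurlyeq\eta^\nu(\delta+n^{-1/2})$. Conditionally on the regressors, $b$ and the bins,*

$$\frac{\sqrt n\,\rho^{\mathrm T}N_n}{(\rho^{\mathrm T}\Psi^{-1}\Omega\Psi^{-1}\rho)^{1/2}}$$

*is within Kolmogorov distance $o_p(1)$ of $N(0,1)$.*

*Proof.* Put $\Delta=\beta^\star-b$ and $z_i=z(X_{e,i},b)$. For scalars $a_i$ that are constant on bins,

$$\|\mathbb P_n[a\widetilde X\widetilde X^{\mathrm T}]\|\le p\,\mathbb P_n|a| .\tag{8}$$

Bins with $|\breve z|>C\sqrt{\log p}$ have mass $O_p(p^{-3})$. On the other bins, $w^2v\ge p^{-C'}$. So (R1) and (8) give $\|\Omega^{-1}\|\preccurlyeq1$.

*The weights.* Let $\bar g,\bar v,\bar w$ be computed like $\widehat g,\widehat v,\widehat w$, with $G(z_i^\star)$ in place of $y_i$. There are $\preccurlyeq\eta^{-1}$ nonempty groups.

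A group with standard deviation below $\eta^4$ has at least three quarters of its observations in an interval of length $4\eta^4$. By (R2), all such groups together have mass $\preccurlyeq\eta$.

In any other group, the slope of $G(z_i)$ on $z_i$ is a weighted average of difference quotients of $G$. It is therefore within $C\eta^\nu$ of $g_i$. Replacing $G(z_i)$ by $G(z_i^\star)$ changes it by at most $L\sqrt p\,\|\Delta\|/\eta^4\preccurlyeq\eta$. In every group, $|\bar v-v_i|\preccurlyeq\eta$. Together with the variances of group means and slopes, this gives

$$\mathbb P_n(|\bar g-g|+|\bar v-v|)\preccurlyeq\eta^\nu,\qquad\mathbb P_n\{(\widehat g-\bar g)^2+(\widehat v-\bar v)^2\}\preccurlyeq\eta^{-9}/n.\tag{9}$$

The weights are Lipschitz in $(g,v)$, with constants polynomial in $p$. By (8) and (9), both $\widehat\Psi$ and $\mathbb P_n[\widehat wg\widetilde X\widetilde X^{\mathrm T}]$ are within $\preccurlyeq\eta^\nu$ of $\Psi$.

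*The expansion.* Let $m$ be the binwise Taylor polynomial of $G$ of degree $q$. Then

$$y_i=m(z_i)+e_i+g_i\bar X_i^{\mathrm T}\Delta+r_i+\varepsilon_i,$$

where $|e_i|\le Lh^s$ and $|r_i|\le L|\bar X_i^{\mathrm T}\Delta|(h+|\bar X_i^{\mathrm T}\Delta|)^\nu\preccurlyeq\eta^\nu\delta$. Since $\widehat w$ and $g$ are constant on bins,

$$\mathbb P_n[\widehat w\widetilde Xy]=\mathbb P_n[\widehat wg\widetilde X\widetilde X^{\mathrm T}]\Delta+\mathbb P_n[\widehat w\widetilde X(e+r+\varepsilon)].$$

Cauchy–Schwarz across groups, together with (9), gives

$$\|\mathbb P_n[(\widehat w-\bar w)\widetilde X\varepsilon]\|\preccurlyeq(\eta^{-9}/n)^{1/2}(\eta^{-1}/n)^{1/2}\le\eta\,n^{-1/2}.$$

The expansion follows with $N_n=\Psi^{-1}\mathbb P_n[\bar w\widetilde X\varepsilon]$.

*Normality.* Conditionally, $\sqrt n\,\rho^{\mathrm T}N_n$ is a sum of independent centred terms. By (8) and (9), its variance is $\rho^{\mathrm T}\Psi^{-1}\Omega\Psi^{-1}\rho\,(1+o_p(1))$. The reciprocal of this variance is $\preccurlyeq1$.

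Also $\|\widetilde X_i\|^2/n$ is at most $p$ times the mass of its bin, which is $\preccurlyeq\eta^{52}$ by (R2). So the largest summand is negligible relative to the standard deviation. The Berry–Esseen theorem completes the proof. ∎

## Appendix B: Proofs of Theorems

### Proof of Theorem 1

Take $\psi$ and $r$ from Lemma A.2. Put $\tau=t/\sqrt n$ and $G_t(z)=G(z-\tau\psi(z))$. Since $\|\tau\psi\|_s\to0$ and $G\in\mathcal G(L/2)$, we have $G_t\in\mathcal G(L)$ for large $n$. Also $\|\beta^\star+\tau u\|\le\kappa$.

Under the alternative, the success probability is

$$G\big(z^\star+\tau\{u^{\mathrm T}\bar X-\psi(z^\star+\tau u^{\mathrm T}\bar X)\}\big).$$

Here $|\tau u^{\mathrm T}\bar X|\le C\sqrt{p/n}\le r$, because $s>1$.

Let $\ell=\log\{G/(1-G)\}$. Its derivative is continuous and at most $C(1+|z|)$. By Lemma A.2, the change $d_t(X_e)$ in the log odds satisfies

$$\sup|d_t|\to0,\qquad\mathbb E\{\sqrt n\,d_t-t\,\ell'(z^\star)u^{\mathrm T}D\}^2\to0 .$$

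The log likelihood ratio equals

$$\sum_i\left\{\varepsilon_id_t(X_{e,i})-\tfrac12v(z_i^\star)d_t(X_{e,i})^2\right\}+O\Big(\sum_i|d_t(X_{e,i})|^3\Big).$$

This gives (2) with $S_n=n^{-1/2}\sum_i\varepsilon_i\ell'(z_i^\star)u^{\mathrm T}D_i$. Its variance is $u^{\mathrm T}\mathcal I_nu$, since $v(\ell')^2=J$. The summands have bounded fourth moments, so the central limit theorem applies.

(i) Take $u=\mathcal I_n^{-1}\rho/V_n$, which is bounded by Lemma 1. The target then moves by $t/\sqrt n$, and the information in (2) is $1/V_n$.

Suppose the claim fails. Along a subsequence, $V_n\to V$ and $c_n\to c<c'<\zeta_\alpha\sqrt V$. By contiguity and honesty, under each fixed $t$ the midpoint of the interval misses the target by more than $c'/\sqrt n$ with probability at most $\alpha+o(1)$.

Hájek's (1972) local asymptotic minimax theorem states that, under local asymptotic normality with information $1/V$, the local maximum risk for a bowl-shaped loss is at least the expected loss under $N(0,V)$. For the loss $1\{|x|>c'\}$, this gives $2\Phi(-c'/\sqrt V)\le\alpha$. That contradicts the choice of $c'$.

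(ii) Take $u=\rho$ and $t=M$. By Hölder's inequality, $\|\mathcal I_n\|\le CP(R)^{1/4}\to0$. So the log likelihood ratio tends to zero, and so does the total variation distance between the two laws. An honest interval therefore contains both $\rho^{\mathrm T}\beta^\star$ and $\rho^{\mathrm T}\beta^\star+M/\sqrt n$ with probability at least $1-2\alpha-o(1)$. ∎

### Proof of Theorem 2

Take any sequence $(\beta^\star,G)$ allowed by Assumption 1. Let $E_k$ be the event that the run has not failed before $b_k$ is drawn. We show by induction that $\|\beta_k-\beta^\star\|=o_p(\delta_k)$ on $E_k$. For $k=1$, this is Lemma A.4(i).

Given the data and the earlier draws, $b_k$ has law $N(\beta_k,\delta_k^2I)$. Its total variation distance from $N(\beta^\star,\delta_k^2I)$ is at most $\|\beta_k-\beta^\star\|/\delta_k$. Maximal coupling therefore provides

$$b_k^\circ=\beta^\star+\delta_k\xi_k^\circ,\qquad P(E_k,\ b_k\ne b_k^\circ)\to0,$$

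with $\xi_k^\circ$ standard normal and independent of the data.

Apply Lemma A.5 at $b_k^\circ$, and recall that $h^s\le n^{-1/2}$. On $E_{k+1}$,

$$\|\beta_{k+1}-\beta^\star\|\preccurlyeq n^{-1/2}+\eta^\nu\delta_k\le2\eta^{\nu/2}\delta_{k+1}.$$

This completes the induction.

At the last step, $\delta_T=\eta^{-\nu/2}n^{-1/2}$, so $\|\mathfrak R_n\|\preccurlyeq\eta^{\nu/2}n^{-1/2}$. Since $\|\widehat\Psi\|$ is bounded by a power of $p$, this remainder is $o_p(\sqrt{\widehat V/n})$. The term involving $e$ contributes at most $\widehat B$. Thus, on success,

$$|\rho^{\mathrm T}(\widehat\beta-\beta^\star)-\rho^{\mathrm T}N_n|\le\widehat B+o_p\left(\sqrt{\widehat V/n}\right).\tag{10}$$

Because $\Omega\preceq\Psi$, we have $\rho^{\mathrm T}\Psi^{-1}\Omega\Psi^{-1}\rho\le\widehat V(1+o_p(1))$.

Regularity of $b_T^\circ$ is determined by the variables on which Lemma A.5 conditions. So the probability that the run succeeds and the interval misses is at most $\alpha+o(1)$. On failure, the interval covers. ∎

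### Proof of Theorem 3

Let $\beta^\star\sim\Pi$. By Lemma 2 with $\delta=0$, $\beta^\star$ is regular with probability tending to one. Lemma A.4(ii) then gives $\|\widetilde\beta-\beta^\star\|=o_p(\delta_0)$.

Hence $b_0$ can be coupled to $\beta^\star+\delta_0\xi_0^\circ$, which is regular with probability tending to one by Lemma 2. The coupling in the preceding proof, together with Lemmas 2 and A.5, does the same for $b_1,\dots,b_T$. So the run succeeds with probability tending to one.

We now evaluate everything at $b_T^\circ$. Since $s>1$, we have $\max_i|\breve z_i-z_i^\star|\le2h_*$ with probability tending to one. Also $wg\le J(\breve z)$, with equality on any fixed bounded range for large $n$.

*The variance estimate.* Within each bin, the sum of $(u^{\mathrm T}\widetilde X_i)^2$ is at least the sum of $(u^{\mathrm T}X_i^R)^2$. By Lemma 2 and the continuity of $J$, for every fixed $M$,

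$$\Psi\succeq\mathbb P_n[J(z^\star)1\{|z^\star|\le M\}DD^{\mathrm T}]-o_p(1)I .$$

This average is within $O_p(p/\sqrt n)$ of its mean. Its mean is within $C/M$ of $\mathcal I_n$. So $\Psi\succeq\mathcal I_n-o_p(1)I$, and Lemma 1 gives $\rho^{\mathrm T}\Psi^{-1}\rho\le V_n+o_p(1)$.

For the reverse inequality, take $u=\mathcal I_n^{-1}\rho$ and the function $\psi$ of Lemma A.2. Since $\psi(\breve z)$ is constant on bins,

$$u^{\mathrm T}\Psi u\le\mathbb P_n\big[J(\breve z)\{u^{\mathrm T}\bar X-\psi(\breve z)\}^2\big]=u^{\mathrm T}\mathcal I_nu+o_p(1)=V_n+o_p(1).$$

Therefore $\rho^{\mathrm T}\Psi^{-1}\rho\ge(\rho^{\mathrm T}u)^2/(u^{\mathrm T}\Psi u)\ge V_n-o_p(1)$. By Lemma A.5, $\widehat V=V_n+o_p(1)$.

*The true variance.* Within each bin, the sum of $(a^{\mathrm T}\widetilde X_i)^2$ is at most the sum of $(a^{\mathrm T}\bar X_i)^2$. The weights defining $\Psi$ and $\Omega$ differ only where $v(\breve z)<1/p$, which forces $|\breve z|\to\infty$. By Lemma A.1(iii),

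$$\|\Psi-\Omega\|\le C\big(\mathbb P_n[J(\breve z)^21\{v(\breve z)<1/p\}]\big)^{1/2}=o_p(1).$$

So $\rho^{\mathrm T}\Psi^{-1}\Omega\Psi^{-1}\rho=V_n+o_p(1)$.

*The bias.* Assumption 3 gives $w\le C(1+|\breve z|)$. The same binwise comparison, with (8) and (9), gives $\|\mathbb P_n[\widehat w^2\widetilde X\widetilde X^{\mathrm T}]\|=O_p(1)$. Since $\|\widehat\Psi^{-1}\|=O_p(1)$, we obtain $\widehat B=O_p(h^s)$. This is $o_p(n^{-1/2})$ by (4).

The normal limit follows from (10) and Lemma A.5. The normal approximation there is conditional on $\beta^\star$, so all the conclusions hold for typical $\beta^\star$. ∎
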